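# Minimum Message Dimensions of Semialgebraic Protocols for Tracking a Leader with Bounded Input on Directed Graphs: A Cut-Set Approach

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines how many real signals stabilizable and detectable linear agents must broadcast, over a fixed directed graph with noise-free links, to track a leader whose input is bounded and unknown to the followers. We consider finite-dimensional semialgebraic protocols, which may be nonlinear, adaptive and discontinuous. They must be well posed: every group of followers responds uniquely to the messages it receives, and solutions exist for all time and depend continuously on the initial state. Let $p$ be the rank of the input matrix. In this class, a follower can track asymptotically, with all states bounded whenever the leader's state is, if and only if at least $p$ scalar signals enter every set of followers that contains it. Necessity holds even for protocols tailored to the graph. Sufficiency is achieved almost surely by one fully distributed output feedback design, which uses the input bound, random local weights and a synchronized start-up of fixed length. Examples show that necessity fails without boundedness, without unique response, and without semialgebraicity.

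## I. Introduction

Observer-based consensus protocols use communication to make up for missing measurements. Each agent runs observers and sends some of their states to its neighbors. The dimension of these messages is therefore a basic cost of a protocol. We study the smallest possible cost when the leader is driven by an input that the followers do not know.

### A. Motivations and Related Works

Discontinuous protocols for tracking such a leader appear in [2], [3], and fully distributed adaptive protocols for directed graphs appear in [4]. Lv, Li, Duan and Chen [1] combined these features with output feedback. Their sequential observers cover all stabilizable and detectable agents and all graphs with a spanning tree rooted at the leader.

Remark 3 of [1] ranks two leaderless protocols by the dimension of the signals they transmit. For agents with $n$ states and $p$ inputs, the leader-follower protocol of [1] can be implemented with $n+p$ scalars per agent: the difference of the two observer states, which enters the adaptive gain, and a $p$-dimensional switching signal. This raises two questions. How far can this number be reduced? Can additional edges compensate for narrower messages?

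Several designs transmit less than a full state. Signals of the output dimension are used in [5] for an autonomous leader, and in [6] for approximate synchronization under disturbances. A single, persistently excited scalar suffices for consensus of undriven integrators [7]. The dimensions of the transmitted states needed to remove fixed modes by linear control are studied in [8]. None of these results concerns asymptotic tracking of an arbitrarily driven leader.

The closest lower bounds come from system inversion. An analytic system with fewer outputs than inputs is not left invertible [9], [10]. Generic invertibility of a network is governed by vertex-disjoint paths, for linear systems [11] and for smooth nonlinear ones [12]. These results leave two gaps. First, tracking protocols are discontinuous and operate on their switching surfaces, where statements about generic points do not apply. Second, asymptotic tracking does not require exact inversion at any finite time.

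The closest constructions are network coding [13], its randomized linear version [14], convex embeddings of graphs [15], and linear in-network computation and control [16], [17]. These work with algebraic or discrete-time relays. In our problem, continuous-time relays must pass a possibly unbounded signal around directed cycles with vanishing error.

### B. Our Contributions

Let $\kappa_i$ be the least number of scalars entering a set of followers that contains follower $i$, and let $p=\operatorname{rank}B$.

We first prove a lower bound. If $\kappa_i<p$, then no well-posed semialgebraic protocol makes follower $i$ track asymptotically with bounded states (Theorem 2). This holds for every protocol order and every positive input bound. The main step extracts a smooth control system from an arbitrary invariant set of a semialgebraic differential inclusion. If the leader itself broadcasts fewer than $p$ scalars, this step rules out an invariant consensus set without any uniqueness or boundedness assumption (Theorem 1).

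We then attain the bound. One fully distributed output feedback design makes every follower with $\kappa_i\ge p$ track exponentially (Theorem 3). It uses the input bound, random weights and a synchronized start-up, and it succeeds with probability one.

Within this class, the least common message dimension on a leader-rooted graph is thus exactly $p$. If the leader sends $p$ scalars, then one scalar per follower suffices precisely when every follower either hears the leader or has $p$ internally disjoint paths from it. We know of no earlier bound of this kind for discontinuous tracking protocols, and of no earlier tracking protocol that attains it.

### C. Outline of This Paper

Section II collects standard facts. Section III proves the lower bound, and Section IV constructs the matching protocol. Section V illustrates the result and tests its hypotheses. Section VI lists what remains open.

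## II. Mathematical Preliminaries

*Notations*: The Euclidean and maximum norms, and their induced norms, are $\|\cdot\|$ and $\|\cdot\|_\infty$. The pseudoinverse of $\Psi$ is $\Psi^+$, the $l$-th unit vector is $\mathbf e_l$, and $(a)_+=\max(a,0)$. Smooth means $C^\infty$. The componentwise sign is $\operatorname{Sgn}$, with $\operatorname{Sgn}(0)=[-1,1]$. We put $h(\sigma)=\{\sigma/\|\sigma\|\}$ for $\sigma\ne0$ and let $h(0)$ be the closed unit ball. Both set-valued maps are monotone.

An absolutely continuous function has zero derivative almost everywhere on its zero set. Hence, at almost every time, the derivative of a maximum of finitely many such functions equals that of any function attaining the maximum. All differential inequalities are meant almost everywhere.

A set is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A map, possibly set-valued, is semialgebraic if its graph is. The empty set has negative dimension.

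**Lemma 1** ([18]). The following statements hold.

1. A set defined from semialgebraic sets by Boolean operations and real quantifiers is semialgebraic. In particular, so is the tangent bundle of a smooth semialgebraic manifold.
2. A semialgebraic set-valued map has a semialgebraic selection on the set where its values are nonempty.
3. A semialgebraic set $\Sigma$ of dimension $d$ contains a smooth semialgebraic $d$-manifold $M$ that is open in $\Sigma$ and satisfies $\dim(\Sigma\setminus M)<d$.
4. Let $\mathcal T$ be a semialgebraic subset of a smooth semialgebraic $d$-manifold, with relative closure $\overline{\mathcal T}$. Every semialgebraic map on $\mathcal T$ is smooth on some semialgebraic set $\mathcal T^\circ\subseteq\mathcal T$ that is open in the manifold and satisfies $\dim(\overline{\mathcal T}\setminus\mathcal T^\circ)<d$.

**Lemma 2** (Menger; see [19]). Given source and target vertices in a finite directed graph, either there are $p$ vertex-disjoint source-target paths, or some set of fewer than $p$ vertices meets every source-target path. A single vertex counts as a path.

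**Lemma 3** ([20, §§7–8]). Let $G$ be upper semicontinuous, with nonempty compact convex values and linear growth, and let $b$ be bounded and measurable. Then $\dot X\in G(X)+b(t)$ has a solution on $[0,\infty)$ from every initial state. If solutions are unique, they depend continuously on the initial state.

## III. A Cut-Set Lower Bound for Semialgebraic Protocols

Agent $0$ is the leader and agents $1,\dots,N$ are the followers. They obey

$$\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad x_i\in\mathbf R^n,\quad u_i\in\mathbf R^p. \tag{1}$$

**Assumption 1.** $(A,B)$ is stabilizable, $(A,C)$ is detectable, and $\operatorname{rank}B=p\ge1$.

The rank condition loses no generality, since inputs can be restricted to $(\ker B)^\perp$. Fix $\omega>0$. An input $u_0$ is *admissible* if it is measurable and $\|u_0(t)\|\le\omega$ for all $t$. Define $P>0$ and $H$ by

$$PA+A^TP-2PBB^TP=-I,\qquad H=B^TP. \tag{2}$$

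Agent $j$ broadcasts a message $m_j(t)\in\mathbf R^{q_j}$, with $q_j\ge1$. Follower $i$ receives the stacked vector $m_{\mathcal N_i}=(m_j)_{j\in\mathcal N_i}$, where $\mathcal N_i$ is its set of in-neighbors in a fixed directed graph. The leader receives nothing. Everything that one agent learns from another, including any sensed output, counts as part of the message.

For a set $\mathcal D$ of followers, let $\partial\mathcal D=\bigcup_{i\in\mathcal D}\mathcal N_i\setminus\mathcal D$. Define

$$\operatorname{cap}(\mathcal D)=\sum_{j\in\partial\mathcal D}q_j,\qquad \kappa_i=\min_{\mathcal D\ni i}\operatorname{cap}(\mathcal D). \tag{3}$$

Let $X_i$ consist of $x_i$ and finitely many protocol states. It ranges over a closed semialgebraic subset of a Euclidean space. A *semialgebraic protocol* is one whose closed loop has the form

$$(\dot X_0,m_0)\in\mathcal F_0(X_0,u_0),\qquad (\dot X_i,m_i)\in\mathcal F_i(X_i,m_{\mathcal N_i}),\quad i\ge1, \tag{4}$$

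where the maps $\mathcal F_i$ are semialgebraic and $\mathcal F_0$ enforces $\dot x_0=Ax_0+Bu_0$. We abbreviate (4) as $(\dot X,m)\in\mathcal F(X,u_0)$. A solution consists of a locally absolutely continuous $X$ and a locally bounded measurable $m$ that satisfy (4) almost everywhere.

The maps $\mathcal F_i$ may differ between agents and may depend on the whole graph. Polynomial adaptive laws, norms, signs, saturations and transmitted control inputs are all allowed. In particular, the protocols of [1] are semialgebraic.

A set $\mathcal D$ of followers is *determinate* if its inclusions in (4) have at most one state trajectory for given initial states and given incoming messages $m_j$, $j\in\partial\mathcal D$. A protocol is *well posed* if the following hold.

- **(W1)** For every initial state and admissible input, a solution exists on $[0,\infty)$. Its state trajectory is unique on every interval, and $X(t)$ is continuous in the initial state.
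- **(W2)** Every set of followers is determinate.

For example, a protocol is well posed if it consists of locally Lipschitz differential equations without finite escape and its messages are locally Lipschitz functions of the states. Section IV gives a discontinuous example.

We need two lemmas. The first is a local form of the classical obstruction to left invertibility [9], [10]. We include a proof because the initial state is prescribed. Its first step is Krener's maximal-rank argument [21].

**Lemma 4.** Let $\dot X=f(X,u)$ be a smooth system on a manifold $M$, with $u$ in an open ball $U\subset\mathbf R^p$. Let $\mu(X,u)\in\mathbf R^q$ be a smooth output, with $q<p$. From every $X^0\in M$ there are two piecewise smooth inputs on a common compact interval that differ on a set of positive measure and give the same output.

*Proof.* We use induction on $q$, for all $p>q$. If $q=0$, take two distinct constant inputs on a short interval. Let $q\ge1$.

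For $k\ge1$ and $u^1,\dots,u^k\in U$, let $E(t_1,\dots,t_k)$ be the state reached from $X^0$ by applying these constant inputs for positive times $t_1,\dots,t_k$. Among all such maps and all points of their domains, choose one at which $\operatorname{rank}dE$ is largest. The rank is locally constant there, so a small neighborhood is mapped onto a submanifold $M_1$.

Every field $f(\cdot,u)$ is tangent to $M_1$, since otherwise appending $u$ for a short time would increase the rank. Thus the system restricts to $M_1$. Every point of $M_1$ is reachable from $X^0$, so it suffices to find the two inputs from any one point of $M_1$.

On $M_1\times U$, let $g_0$ be the first output. As long as $g_j$ is independent of $u$, define $g_{j+1}(X,u)=dg_j(X)f(X,u)$. There are two cases.

i) Some $g_j$ depends on $u$. After reordering the inputs, $\partial g_j/\partial u_p\ne0$ at some point $(X^1,u^*)$. Near this point, solve $g_j(X,u)=g_j(X^1,u^*)$ as $u_p=\psi(X,u_1,\dots,u_{p-1})$. This gives a smooth system with $p-1$ free inputs on a neighborhood of $X^1$. Along its trajectories from $X^1$, the $j$-th derivative of the first output is a fixed constant, and the lower derivatives have fixed initial values. The first output is therefore the same for all inputs.

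ii) No $g_j$ depends on $u$. Let $j\ge0$ be the largest integer such that $dg_0,\dots,dg_{j-1}$ are independent at some point $X^1$. On a neighborhood of $X^1$ we then have $g_j=\varphi(g_0,\dots,g_{j-1})$ with $\varphi$ smooth. For $j=0$ this means that $g_0$ is constant. Along trajectories from $X^1$ in this neighborhood, the first output solves a fixed smooth differential equation with fixed initial data. It is again the same for all inputs.

In both cases, apply the induction hypothesis to the resulting local system and the other $q-1$ outputs. ∎

**Lemma 5.** Let $\mathcal F$ be semialgebraic and let $U\subset\mathbf R^p$ be an open ball. Let $R$ be any nonempty set of states such that, for each $X\in R$ and each constant $u\in U$, some solution from $X$ remains in $R$ for a positive time. Then there exist a point $X^*\in R$, a smooth manifold $M^*\ni X^*$, an open ball $U^*\subseteq U$, and a smooth map $(f,\mu)$ on $M^*\times U^*$ such that

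$$(f,\mu)(X,u)\in\mathcal F(X,u),\qquad f(X,u)\in T_XM^*.$$

*Proof.* The set $R$ need not be semialgebraic. Choose a semialgebraic set $\Sigma\supseteq R$ of least dimension $d$, and take $M\subseteq\Sigma$ as in Lemma 1(3). The set

$$\mathcal T=\{(X,u)\in M\times U:\ \text{some }(\xi,m)\in\mathcal F(X,u)\text{ has }\xi\in T_XM\}$$

is semialgebraic. Let $\overline{\mathcal T}$ be its closure in $M\times U$.

Take $X\in R\cap M$ and $u\in U$. A solution $X(t)$ from $X$ that remains in $R$ also remains in $M$ for a short time, because $M$ is open in $\Sigma$. Its velocity is then tangent to $M$ almost everywhere, so $(X(t),u)\in\mathcal T$ for almost all small $t$. Letting $t\to0$ gives

$$(R\cap M)\times U\subseteq\overline{\mathcal T}. \tag{5}$$

By Lemma 1(2), $\mathcal F$ has a semialgebraic selection $(f,\mu)$ on $\mathcal T$ with $f$ tangent to $M$. By Lemma 1(4), this selection is smooth on an open set $\mathcal T^\circ$ for which $\Theta=\overline{\mathcal T}\setminus\mathcal T^\circ$ has dimension less than $d+p$. The semialgebraic set

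$$\Sigma_1=\{X\in M:\{X\}\times U\subseteq\Theta\}$$

satisfies $\Sigma_1\times U\subseteq\Theta$, and hence $\dim\Sigma_1<d$.

Since $d$ is minimal, $R$ is not contained in $\Sigma_1\cup(\Sigma\setminus M)$. Choose $X^*\in(R\cap M)\setminus\Sigma_1$, and then $u^*\in U$ with $(X^*,u^*)\notin\Theta$. By (5), this pair lies in $\mathcal T^\circ$. A product neighborhood $M^*\times U^*\subseteq\mathcal T^\circ$ of the pair has the required properties. ∎

Our first theorem states that consensus cannot be maintained behind a narrow cut, however the protocol is initialized.

**Theorem 1.** Suppose that Assumption 1 holds. Consider a semialgebraic protocol that has a local solution from every state for every constant admissible input. Let $\mathcal D$ be a set of followers with $\operatorname{cap}(\mathcal D)<p$, and suppose that $\mathcal D$ is determinate or that no edge leaves $\mathcal D$. Let $i\in\mathcal D$, and let $\mathcal O\subseteq\mathbf R^n$ be open.

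Then, from every state with $x_0\in\mathcal O$, there are an admissible input and a solution on some interval $[0,T]$ such that $x_0$ stays in $\mathcal O$ and $x_i(T)\ne x_0(T)$.

*Proof.* Let $R$ be the set of states with $x_0\in\mathcal O$ for which the conclusion fails, and suppose that $R\ne\emptyset$. Solutions can be concatenated. Hence every solution from $R$ stays in $R$, and satisfies $x_i=x_0$, for as long as $x_0$ stays in $\mathcal O$.

Apply Lemma 5 with $U=\{u:\|u\|<\omega\}$, and shrink $M^*$ so that $x_0\in\mathcal O$ on it. Then apply Lemma 4 at $X^*$, taking as output the $\operatorname{cap}(\mathcal D)$ components of $\mu$ that belong to $\partial\mathcal D$.

We obtain solutions $(X,m)$ and $(X',m')$ of (4) from $X^*$, with $m_j=m_j'$ for all $j\in\partial\mathcal D$. Their inputs $u_0$ and $u_0'$ differ on a set of positive measure. Since $B$ is injective, $x_0\not\equiv x_0'$. Since $X^*\in R$, we have $x_i\equiv x_0$ and $x_i'\equiv x_0'$.

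If $\mathcal D$ is determinate, then $x_i\equiv x_i'$, which is a contradiction. If no edge leaves $\mathcal D$, combine the unprimed solution on $\mathcal D$ with the primed solution elsewhere. The result solves (4) from $X^*$ with input $u_0'$, and its leader stays in $\mathcal O$. In it, follower $i$ follows $x_0$ while the leader follows $x_0'$. This contradicts $X^*\in R$. ∎

**Remark 1.** No edge leaves the set of all followers. If $q_0<p$, Theorem 1 therefore needs neither uniqueness nor boundedness. It excludes every design certified by a nonnegative, nonincreasing Lyapunov function whose zero set is nonempty and consists of consensus states. The proof of [1, Theorem 3] uses a certificate of this kind.

We now pass to asymptotic tracking. Choose $\varrho>0$ so small that $\|Hx\|\le\omega$ on the ellipsoid $\mathcal O=\{x:x^TPx<\varrho\}$.

**Theorem 2.** Suppose that Assumption 1 holds and that $\kappa_i<p$. For every well-posed semialgebraic protocol and every initial state with $x_0\in\mathcal O$, there is an admissible input that keeps $x_0$ in $\mathcal O$ and for which either $X$ is unbounded or $x_i-x_0$ does not tend to zero.

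*Proof.* By (2), the feedback $u_0=-Hx_0$ keeps the leader in $\mathcal O$ and drives it to zero. The input it generates is admissible. Let $\mathcal R(X)$ be the set of states reachable from $X$ while $x_0$ stays in $\mathcal O$. If $X'\in\mathcal R(X)$, then $\mathcal R(X')\subseteq\mathcal R(X)$. Suppose that the conclusion fails at a state $X^0$.

First, $\mathcal R(\bar X)$ is bounded for some $\bar X\in\mathcal R(X^0)$. Otherwise, for $k=1,2,\dots$ in turn, we could steer to a state of norm greater than $k$ and then apply the feedback for one unit of time. This would give an admissible input on $[0,\infty)$ that keeps $x_0$ in $\mathcal O$ and makes $X$ unbounded.

Second, for every $k\ge1$ there is $X^k\in\mathcal R(\bar X)$ such that

$$\|x_i-x_0\|\le1/k\quad\text{on }\mathcal R(X^k). \tag{6}$$

Otherwise, the same concatenation would make the error exceed $1/k$ at arbitrarily large times. By running the feedback from $X^k$, we may also assume that $\|x_0\|\le1/k$ at $X^k$.

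A subsequence of $(X^k)$ converges to a state $X^*$ with $x_0=0$. Apply Theorem 1 at $X^*$ to a set $\mathcal D$ attaining $\kappa_i$. It gives an input on $[0,T]$ that keeps $x_0$ in $\mathcal O$ and ends with $\|x_i(T)-x_0(T)\|=\varepsilon>0$.

Apply this same input from $X^k$. For large $k$ in the subsequence, the leader stays in the open set $\mathcal O$, and by (W1) the final error exceeds $\varepsilon/2$. This contradicts (6). ∎

## IV. Fully Distributed Output Feedback Protocols Attaining the Bound

Since $\kappa_i\le q_0$, there is nothing to construct if $q_0<p$. If $q_0>p$, the leader leaves its extra channels unused, which does not affect the conditions $\kappa_i\ge p$. We therefore take $q_0=p$.

### A. Coding Weights and Start-Up

Let $d_i=\sum_{j\in\mathcal N_i}q_j$ be the number of scalars that follower $i$ receives. For each $j\in\mathcal N_i$, it draws a matrix $W_{ij}\in\mathbf R^{q_i\times q_j}$ with entries uniform on $(0,1/(2d_i))$. All entries are independent. Define

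$$\Phi_0=I_p,\qquad \Phi_i=\sum_{j\in\mathcal N_i}W_{ij}\Phi_j,\qquad \Psi_i=\operatorname{col}(\Phi_j)_{j\in\mathcal N_i}. \tag{7}$$

Every row of weights sums to at most $1/2$. Hence (7) has a unique solution, and $\|\Phi_i\|_\infty\le1/2$ for $i\ge1$. The row-sum bound also gives the following property.

**(S)** Let $\delta_j\in\mathbf R^{q_j}$, with $\delta_0=0$. Suppose that a component of $\delta_i$ has modulus $E=\max_j\|\delta_j\|_\infty>0$. Then the same component of $\delta_i-\sum_jW_{ij}\delta_j$ has the same sign and modulus at least $E/2$.

The next lemma is the standard generic-rank argument [11], [14], [15], adapted to (3).

**Lemma 6.** With probability one, $\operatorname{rank}\Psi_i=p$ for every follower with $\kappa_i\ge p$.

*Proof.* Form a graph with one vertex for each scalar component of each message. Whenever $j\in\mathcal N_l$, draw an arc from every component of $m_j$ to every component of $m_l$. The sources are the components of $m_0$, and the targets are those of $m_{\mathcal N_i}$.

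Suppose that a set $Z$ of fewer than $p$ vertices meets every source-target path. Let $S$ be the set of agents all of whose components lie in $Z$, so that $\sum_{j\in S}q_j<p$. Let $\mathcal D$ consist of $i$ and all agents having a path to $i$ whose nodes other than $i$ avoid $S$.

If the leader belonged to $\mathcal D$, choosing a component outside $Z$ at each node before $i$ would give a source-target path that avoids $Z$. So $\mathcal D$ is a set of followers. Moreover $\partial\mathcal D\subseteq S$, which contradicts $\kappa_i\ge p$.

By Lemma 2 there are $p$ disjoint source-target paths. Give their arcs weight $1/2$ and all other arcs weight zero. For these weights, the rows of $\Psi_i$ at the ends of the paths are positive multiples of $\mathbf e_1^T,\dots,\mathbf e_p^T$. Thus some $p\times p$ minor of $\Psi_i$ is a nonzero rational function of the weights, and it vanishes only on a null set. ∎

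Each follower learns $\Psi_i$ over the given channels, as follows. Put

$$\epsilon_i=m_i-\sum_{j\in\mathcal N_i}W_{ij}m_j.$$

During $[0,p)$ the followers set $u_i=0$, and the agents run

$$m_0(t)=\mathbf e_l\ \text{ for }t\in[l-1,l),\qquad \dot m_i\in-\operatorname{Sgn}(\epsilon_i),\qquad m_i(0)=0. \tag{8}$$

**Lemma 7.** Under (8), $m_{\mathcal N_i}(t)$ equals the $l$-th column of $\Psi_i$ for $t\in[l-\frac12,l)$ and $l=1,\dots,p$.

*Proof.* In the $l$-th interval, let $\delta_j=m_j-\Phi_j\mathbf e_l$ and $E=\max_j\|\delta_j\|_\infty$. By (7), $\epsilon_i=\delta_i-\sum_jW_{ij}\delta_j$. Property (S) gives $\dot E=-1$ while $E>0$. By induction on $l$, the interval starts with $\delta_j=\Phi_j(\mathbf e_{l-1}-\mathbf e_l)$ for $j\ge1$, where $\mathbf e_0=0$. Hence $E\le1/2$ initially, and $E=0$ from time $l-\frac12$ to the end of the interval. ∎

### B. Tracking Protocol

Let $\bar A=A+I$, and write $\det(zI-\bar A)=z^n+a_1z^{n-1}+\dots+a_n$. From time $p$ on, the agents run

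$$\begin{aligned}
\dot v_i&=Av_i+Bu_i+F(Cv_i-y_i),\qquad i=0,\dots,N,\\
m_0&=Hv_0,\qquad m_i=\zeta_i^0,\\
\dot\zeta_i^0&\in-\zeta_i^0-\sum_{k=1}^na_k\zeta_i^{k-1}-\lambda\epsilon_i-\beta\operatorname{Sgn}(\epsilon_i),\\
\dot\zeta_i^k&=-\zeta_i^k+\zeta_i^{k-1},\qquad k=1,\dots,n-1,\\
u_i&\in-\sigma_i-\omega h(\sigma_i),\qquad \sigma_i=Hv_i-\Psi_i^+m_{\mathcal N_i},
\end{aligned} \tag{9}$$

where $i\ge1$ after the first line and $\zeta_i^k\in\mathbf R^{q_i}$.

The local observers are those of [1], and the unit-vector term follows [1], [3]. The $\zeta$-equations give every scalar channel the same internal model of $A$. This lets an agent relay a combination of the leader's signals even when it cannot reconstruct the leader's state.

Define $T_0=I$ and $T_k=\bar AT_{k-1}+a_kI$. By the Cayley–Hamilton theorem, $T_n=0$.

**Theorem 3.** Suppose that Assumption 1 holds and that $q_0=p$. Choose $F$ such that $A+FC$ is Hurwitz, and set

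$$\lambda=\sum_{k=1}^n2^k|a_k|,\qquad \beta=\omega\|B\|\sum_{k=0}^{n-1}\|HT_k\|. \tag{10}$$

Then (9) is semialgebraic and well posed. On every directed graph, with probability one, the following hold for all initial states of (1) and (9) and all admissible inputs.

1. Every follower with $\kappa_i\ge p$ satisfies $x_i-x_0\to0$ exponentially, at a rate independent of the graph.
2. If $x_0$ is bounded, then all states, messages and control inputs are bounded.

*Proof.* Below, $c$ denotes positive constants that may depend on the graph and the weights. The observer errors $\tilde x_j=v_j-x_j$ satisfy $\dot{\tilde x}_j=(A+FC)\tilde x_j$, so they decay exponentially.

*Step 1: the leader's signal.* For the analysis only, define $\chi^0=v_0$ and $\dot\chi^k=-\chi^k+\chi^{k-1}$ for $1\le k<n$, with arbitrary initial values. Put

$$\nu^0=\dot\chi^0+\chi^0-\bar A\chi^0=Bu_0+FC\tilde x_0,\qquad \nu^k=\chi^{k-1}-\bar A\chi^k.$$

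Then $\dot\nu^k=-\nu^k+\nu^{k-1}$. Each $T_k$ commutes with $\bar A$, and $T_n=0$. Collecting terms therefore gives

$$\dot\chi^0+\chi^0+\sum_{k=1}^na_k\chi^{k-1}=\sum_{k=0}^{n-1}T_k\nu^k. \tag{11}$$

Let $\eta_k=(\|\nu^k\|-\omega\|B\|)_+$. We have $\eta_0\le\|FC\tilde x_0\|$ and $\dot\eta_k\le-\eta_k+\eta_{k-1}$. Thus $\eta=\sum_k\eta_k$ decays exponentially. By (10), the signal $w=H\sum_kT_k\nu^k$ satisfies

$$\|w\|\le\beta+c\eta. \tag{12}$$

*Step 2: the relays.* For each follower $j$, let $\tilde\zeta_j^k=\zeta_j^k-\Phi_jH\chi^k$, and set $\tilde\zeta_0^0=0$. Equations (7), (9) and (11) give $\epsilon_j=\tilde\zeta_j^0-\sum_lW_{jl}\tilde\zeta_l^0$ and

$$\begin{aligned}
\dot{\tilde\zeta}{}_j^0&\in-\tilde\zeta_j^0-\sum_{k=1}^na_k\tilde\zeta_j^{k-1}-\lambda\epsilon_j-\beta\operatorname{Sgn}(\epsilon_j)-\Phi_jw,\\
\dot{\tilde\zeta}{}_j^k&=-\tilde\zeta_j^k+\tilde\zeta_j^{k-1}.
\end{aligned}$$

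Let $Y=\max_{j,k}2^{-k}\|\tilde\zeta_j^k\|_\infty$, and consider times at which $Y>0$. If the maximum is attained at some $k\ge1$, then $\dot Y\le-Y+Y/2$. If it is attained at $k=0$, then (S), (10) and (12) give

$$\dot Y\le-Y+\sum_{k=1}^n2^{k-1}|a_k|Y-\frac\lambda2Y-\beta+\|w\|\le-Y+c\eta.$$

In all cases,

$$\dot Y\le-\tfrac12Y+c\eta, \tag{13}$$

so $Y$ decays exponentially. No connectivity has been used so far.

*Step 3: tracking.* Let $\kappa_i\ge p$. By Lemma 6, $\Psi_i^+\Psi_i=I$. Hence $\delta=Hv_0-\Psi_i^+m_{\mathcal N_i}$ satisfies $\|\delta\|\le cY$. With $e=v_i-v_0$, we have $\sigma_i=He+\delta$ and

$$\dot e=Ae-B(He+\delta+\omega\hat h+u_0)+FC(\tilde x_i-\tilde x_0),\qquad \hat h\in h(\sigma_i).$$

Note that $(He)^T\hat h\ge\|\sigma_i\|-\|\delta\|\ge\|He\|-2\|\delta\|$. Since $\|u_0\|\le\omega$, it follows that

$$-2(He)^T(\omega\hat h+u_0)\le4\omega\|\delta\|.$$

For $V=e^TPe$, equation (2) and Young's inequality now yield

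$$\dot V\le-\tfrac12\|e\|^2+c\left(Y+Y^2+\|\tilde x_i-\tilde x_0\|^2\right). \tag{14}$$

Thus $x_i-x_0=e-\tilde x_i+\tilde x_0$ decays exponentially. The graph affects only the constants $c$ and the initial values, so it does not affect the rate.

*Step 4: boundedness.* If $x_0$ is bounded, then so are $v_0$ and the $\chi^k$. By (13), so are all the $\zeta_j^k$. Every follower, whatever its value of $\kappa_j$, then satisfies $\dot v_j=(A-BH)v_j+b_j(t)$ with $b_j$ bounded. The matrix $A-BH$ is Hurwitz by (2). Hence $v_j$, $x_j$ and $u_j$ are bounded.

*Step 5: well-posedness.* The protocol is semialgebraic by inspection. Fix a set $\mathcal D$ of followers, and take two of its trajectories with equal initial states and equal incoming messages. Write $\Delta$ for their differences, and set $\Delta\zeta_j^0=0$ outside $\mathcal D$.

Repeat Step 2 with $\Delta\zeta_j^k$ in place of $\tilde\zeta_j^k$. The term $\Phi_jw$ is now absent. By (S) and the monotonicity of $\operatorname{Sgn}$, the sign terms contribute a nonpositive amount at a maximizing component. Hence $\dot Y\le0$, and the relay states agree.

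The observer errors also agree. Therefore $\Delta\dot v_i=A\Delta v_i+B\Delta u_i$ and $\Delta\sigma_i=H\Delta v_i$. Monotonicity of $h$ gives $(H\Delta v_i)^T\Delta u_i\le0$. Grönwall's inequality for $\Delta v_i^TP\Delta v_i$ then gives $\Delta v_i=0$, and so $\Delta x_i=0$. This proves (W2).

The leader's equations are linear. Taking $\mathcal D$ to be the set of all followers gives uniqueness for the whole network, and Lemma 3 gives (W1). ∎

Say that follower $i$ *tracks with bounded states* if, for all initial plant states and all admissible inputs, $x_i-x_0\to0$ and $X$ is bounded whenever $x_0$ is. We allow any start-up of fixed finite length that sets the parameters and the initial state of a protocol.

**Corollary 1.** Suppose that Assumption 1 holds. Among well-posed semialgebraic protocols with such a start-up, follower $i$ can track with bounded states if and only if

$$\kappa_i\ge\operatorname{rank}B.$$

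In particular, the following hold in this class.

1. Suppose that the graph has a spanning tree rooted at the leader and that every agent broadcasts $q$ scalars. All followers can track with bounded states if and only if $q\ge p$.
2. Suppose that the leader broadcasts $p$ scalars and every follower broadcasts $q$. All followers can track with bounded states if and only if each follower that does not hear the leader has at least $\lceil p/q\rceil$ internally vertex-disjoint paths from the leader.

*Proof.* Sufficiency follows from Lemma 7 and Theorem 3. For necessity, take $x_0(0)=0$, keep $u_0=0$ during the start-up, and apply Theorem 2.

In the first case, $\kappa_i=q$ for all $i$. In the second, a set with $0\in\partial\mathcal D$ has capacity at least $p$. For every other set $\mathcal D\ni i$, the followers in $\partial\mathcal D$ separate the leader from $i$. Conversely, every set of followers other than $i$ that separates the leader from $i$ contains such a boundary. Menger's theorem gives the stated condition. ∎

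**Remark 2.** No follower needs $N$, the graph or the numbers $\kappa_j$. Each uses only $(A,B,C)$, the bound $\omega$, its own output and its incoming messages. As in [1], the leader runs an observer driven by its own input. Unlike [1], the design needs a common starting time, and it needs the neighbors' messages separately rather than through their sum.

## V. Examples

The first example illustrates Corollary 1. The other three test the hypotheses of Theorem 2, and in them $A=0$ and $B=C=I_2$.

*Example 1 (decoding through a cycle).* Take planar double integrators with position outputs, so that $n=4$ and $p=2$. Let the edges be

$$0\to1,\qquad 0\to2,\qquad 1\to3,\qquad 2\to4,\qquad 3\rightleftarrows4,$$

with $q_0=2$ and $q_1=\dots=q_4=1$. Every $\kappa_i$ equals $2$. Followers 3 and 4 each need the other's message, so neither can decode first and forward afterwards.

Lemma 7 and Theorem 3 use the weights only through the row-sum bound and the rank of $\Psi_i$. We may therefore take $W_{10}=[\frac12\ \ 0]$, $W_{20}=[0\ \ \frac12]$, and all other weights equal to $\frac14$. Equation (7) gives

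$$\Psi_3=\begin{bmatrix}1/2&0\\1/30&2/15\end{bmatrix},\qquad \Psi_4=\begin{bmatrix}0&1/2\\2/15&1/30\end{bmatrix}.$$

Both matrices are invertible. All followers thus track while sending one scalar each, compared with $n+p=6$ for [1].

If the edge $4\to3$ is deleted, a spanning tree remains, but $\kappa_3=1$. Follower 4 can still track. No well-posed semialgebraic protocol with these message dimensions makes follower 3 track with bounded states.

*Example 2 (boundedness is needed).* Let one follower hear one scalar from the leader. Both agents generate $\tau=t$ and $r=(\cos t^2,\sin t^2)^T$ from the polynomial equations $\dot\tau=1$ and $\dot r=2\tau Jr$, where $J$ is the rotation by $\pi/2$. Set

$$m_0=r^Tx_0,\qquad u_1=2\tau r\,(m_0-r^Tx_1).$$

This is the scalar compression of [7], run at increasing speed. Put $e=x_1-x_0$, $\hat e=(r^Te,(Jr)^Te)^T$ and $\theta=t^2$. Then

$$\frac{d\hat e}{d\theta}=\begin{bmatrix}-1&1\\-1&0\end{bmatrix}\hat e+O(\omega\theta^{-1/2}).$$

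The matrix is Hurwitz, so $e\to0$ although $\kappa_1=1<p$. The protocol is well posed, but its gain $\tau$ is unbounded.

*Example 3 (unique response is needed).* Take the graph $0\to1\rightleftarrows2$, with $m_0=x_0$, $m_2=x_2$ and $u_1=0$. Follower 1 forms the ordinary sign vector $s\in\{-1,0,1\}^2$ of $m_2-m_0$ and broadcasts $m_1=s_1+3s_2$. Follower 2 recovers $s$ and applies $u_2\in-2\omega\operatorname{Sgn}(s)$.

The error $e=x_2-x_0$ satisfies $\dot e\in-2\omega\operatorname{Sgn}(e)-u_0$. It therefore vanishes in finite time, although $\kappa_2=1$. The protocol is semialgebraic and satisfies (W1), but $\{2\}$ is not determinate. During sliding, $m_1\equiv0$, and this message does not determine the motion of follower 2.

*Example 4 (some regularity is needed).* Let $\iota:\mathbf R^2\to[0,1]$ be a Borel bijection. The leader can broadcast the scalar $m_0=\iota(x_0)$, and a follower can apply $u_1\in-2\omega\operatorname{Sgn}(x_1-\iota^{-1}(m_0))$. This follower tracks in finite time with bounded states, so the bound fails for arbitrary measurable maps.

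## VI. Conclusion

For well-posed semialgebraic protocols on a fixed graph with noise-free links, a follower can track a leader with bounded input, keeping all states bounded when the leader's is, exactly when every cut carries at least $\operatorname{rank}B$ scalars. A fully distributed design with random weights and a synchronized start-up attains this bound. Within this class, the $n+p$ scalars per agent used in [1] can be reduced to $p$ and, as a common dimension, no further. Followers can send fewer to the extent that the graph offers disjoint paths.

The lower bound does not cover sampled, hybrid or infinite-dimensional protocols. The decoders $\Psi_i^+$ may be badly conditioned on deep graphs, and we make no claim about channel noise. It also remains open whether the cut-set bound can be attained on all graphs by a fully distributed protocol without a start-up.
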